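# Tight thresholds for the min-max formula in vertex connectivity augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $a_k(G)$ be the least number of new edges which make an undirected graph $G=(V,E)$ $k$-vertex-connected. Jackson and Jordán proved that, for an $l$-connected graph $G$, this number equals the larger of two natural lower bounds once it exceeds a threshold of order $k^3(k-l)^3$.

We determine the true order of the threshold for all $k\ge4$. When $l\le k-2$, the formula holds if $a_k(G)\ge 600k(k-l)$, and it can fail with $a_k(G)\ge k(k-l)/4$. When $l=k-1$, it holds if $a_k(G)\ge 2k-3$, and this value is best possible. An optimal augmenting set can be found in polynomial time above the threshold, and in time $2^{O(k(k-l)\log k)}|V|^{O(1)}$ for every $l$-connected graph.

## 1 Introduction

In the vertex connectivity augmentation problem we are given a graph $G$ and an integer $k$, and we look for a smallest set of new edges whose addition makes $G$ $k$-vertex-connected. It is not known whether this problem is polynomially solvable or NP-hard, and we do not decide this here.

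The cases $k=2,3$ were solved by Eswaran and Tarjan [3] and by Watanabe and Nakamura [16]. Jackson and Jordán [8] gave a polynomial algorithm for each fixed $k$, based on a min-max formula which is valid when the optimum is large. Végh [15] solved the problem for $(k-1)$-connected graphs, with a more involved min-max formula. Korhonen and Thorup [11] recently showed that a solution with $a$ edges can be found in time $2^{O(a\log(a+k))}|V|^{O(1)}$, even when only some of the new edges are allowed. For near optimal algorithms and special cases see [2, 7, 9, 10, 13].

In this paper we determine how large the optimum has to be for the formula of [8] to hold. We first give the definitions needed to state it.

Graphs are simple, *$k$-connected* means $k$-vertex-connected, and every graph is $0$-connected. We assume throughout that $k\ge4$ and that $G=(V,E)$ has at least $k+1$ vertices. (For $k\le3$ the formula holds with no condition on the optimum.)

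For $X\subseteq V$ let $N(X)$ be the set of vertices outside $X$ with a neighbour in $X$. Put $n(X)=|N(X)|$ and $X^*=V-X-N(X)$. A *fragment* is a set $X$ for which $X$ and $X^*$ are both non-empty. For an integer $h$ let
$$t_h(G)=\max\Big\{\sum_i (h-n(X_i)) : X_1,X_2,\dots \text{ are pairwise disjoint fragments}\Big\},$$
and write $t(G)=t_k(G)$.

For $K\subset V$ with $|K|=k-1$, let $b(K)$ be the number of components of $G-K$, and let
$$b^*(K)=b(K)+\max\{0,\ \max_{x\in K}(k-d(x))\}.$$
Let $b(G)$ and $b^*(G)$ be the maxima of these two quantities over all such $K$. The *augmentation number* $a_k(G)$, the size of an optimal solution, satisfies
$$a_k(G)\ \ge\ \Phi(G):=\max\{\lceil t(G)/2\rceil,\ b^*(G)-1\}, \tag{1}$$
see [8]. We call $G$ *exact* if equality holds in (1).

Jackson and Jordán proved that an $l$-connected graph is exact if $l=k-1$ and $a_k(G)\ge20k^3$, or if $l\le k-2$ and $a_k(G)\ge10(k-l+2)^3(k+1)^3$. (Numbering and constants from [8] are those of the technical report.) Below these values they use an exhaustive search with $2^{O(k^3(k-l)^3\log k)}$ steps. The algorithm of [11] gives an exponent of the same order in that range. We prove the following.

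- A $(k-1)$-connected graph with $a_k(G)\ge2k-3$ is exact (Theorem 3.5). The graph $K_{k-1,k-1}$ has augmentation number $2k-4$ and is not exact.
- For $l\le k-2$, an $l$-connected graph with $a_k(G)\ge600k(k-l)$ is exact (Theorem 4.4). For every such $l$, some graph of connectivity $l$ with $a_k(G)\ge k(k-l)/4$ is not exact (Proposition 4.5).
- For an $l$-connected graph with $l<k$, an optimal solution can be found in time $2^{O(k(k-l)\log k)}|V|^{O(1)}$, and in polynomial time if $a_k(G)\ge600k(k-l)$ (Theorem 5.1).

The first result is derived from Végh's theorem. For the second we use the splitting off method of Cai and Sun [1] and Frank [4], in the form developed in [8]. We also use two structural results of [8], on non-admissible pairs and on large shredders.

The saving comes from two new steps. We increase the connectivity by one using at most two more splits than the maximum number of disjoint minimum fragments. We then use a nested sequence of extensions to stop the cost of these increases from accumulating.

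## 2 Preliminaries

### 2.1 Submodularity

We use the well-known inequality
$$n(X)+n(Y)\ge n(X\cap Y)+n(X\cup Y). \tag{2}$$
A *$j$-fragment* is a fragment with $n(X)=j$. In a $j$-connected graph, $t_{j+1}(G)$ is the maximum number of disjoint $j$-fragments, and a minimal $j$-fragment is called a *core*.

**Lemma 2.1.** *Let $X,Y$ be $j$-fragments of a $j$-connected graph.*

*(a) $X^*$ is a $j$-fragment and $X^{**}=X$.*

*(b) If $X\cap Y\neq\emptyset$ then $n(X\cup Y)\le j$. If also $X^*\cap Y^*\ne\emptyset$, then $X\cap Y$ and $X\cup Y$ are $j$-fragments.*

*(c) If $X\cap Y^*\ne\emptyset\ne X^*\cap Y$ then $X\cap Y^*$ is a $j$-fragment.*

*Proof.* We have $N(X^*)\subseteq N(X)$, and $j$-connectivity forces equality. This gives (a). Part (b) follows from (2), since $X\cap Y$ is a fragment and $(X\cup Y)^*=X^*\cap Y^*$. Part (c) is (b) applied to $X$ and $Y^*$. □

### 2.2 Extensions and splittings

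For $\mu:V\to\mathbb Z_{\ge0}$ write $\mu(X)=\sum_{v\in X}\mu(v)$ and $\bar d(X)=n(X)+\mu(X)$. We call $\mu$ an *$h$-extension* of $G$ if $\bar d(X)\ge h$ for every fragment $X$. In the language of [8], $\mu(v)$ is the number of edges from $v$ to a new vertex $s$. Every $h$-extension satisfies $\mu(V)\ge t_h(G)$.

An $h$-extension is *critical* if none of its values can be decreased. A fragment $X$ is *tight* if $\bar d(X)=h$ and $\mu(X)>0$. An extension is critical if and only if each vertex of its support lies in a tight set. Hence, if $G$ is $j$-connected and $j<h$, a critical $h$-extension satisfies
$$\mu(v)\le h-j\quad\text{for all } v\in V. \tag{3}$$

**Lemma 2.2.** [8, Lemmas 2.8 and 5.1] *Let $\mu$ be an $h$-extension of a graph $G$ with at least $h+1$ vertices. Then $a_h(G)\le\mu(V)$, and some optimal augmenting set has all its ends in the support of $\mu$.*

To *split* two distinct vertices $u,v$ of the support is to add the edge $uv$ to $G$ and decrease $\mu(u)$ and $\mu(v)$ by one. The pair is *admissible* if the result is an $h$-extension of $G+uv$. If $\mu$ is critical, an admissible pair is necessarily non-adjacent.

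A split never increases $\bar d(X)$. If $u\in X$, it leaves $\bar d(X)$ unchanged exactly when $v\in X^*$.

The next two lemmas are variants of [8, Lemmas 4.1, 4.8 and 4.29]. We include their short proofs.

**Lemma 2.3.** *Let $G$ be $j$-connected, let $j<h\le k$, and let $\mu$ be a critical $h$-extension with $\mu(V)>k(h-j)$.*

*(a) If $X,Y$ are intersecting fragments with $\bar d(X)=\bar d(Y)=h$, then $X\cap Y$ and $X\cup Y$ are fragments with the same value. The maximal tight sets are pairwise disjoint, and $\mu(V)=t_h(G)$.*

*(b) Suppose $\mu(V)>k(h-j)+2$. After an admissible split of $u,v$, every tight set is still a fragment with $\bar d=h$, the extension is still critical, and $t_h(G+uv)=t_h(G)-2$.*

*Proof.* If $\bar d(W)\le h$, then (3) gives $\mu(W\cup N(W))\le h(h-j)<\mu(V)$, so $W^*\ne\emptyset$.

In (a), the set $X\cap Y$ is a fragment, so $\bar d(X\cup Y)\le h$ by (2). Thus $X\cup Y$ is a fragment, and both sets have value $h$. It follows that the maximal tight sets are disjoint. They cover the support, so $\mu(V)\le t_h(G)$, and equality holds.

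In (b), a tight set has $\bar d\le h$ after the split. By the same count it is still a fragment, so its value is $h$. The new extension is therefore critical, and (a) applies to it. □

**Lemma 2.4.** *Let $G$ be $j$-connected and let $j<h<k$. Let $\mu$ be a critical $h$-extension with $\mu(V)>k(h-j)+2$, and let $\nu\ge\mu$ be an $(h+1)$-extension. Then every pair which is admissible for $\mu$ is admissible for $\nu$.*

*Proof.* Split such a pair $u,v$ in both extensions, and use primes for the resulting objects. Suppose that some fragment $X$ of $G'$ has $n'(X)+\nu'(X)\le h$, and choose $X$ minimal. Then $n'(X)+\mu'(X)=h$, and $\nu'=\mu'$ on $X$.

The split has lowered $n(X)+\nu(X)$, so we may assume that $u\in X$. Let $Y$ be a tight set for $\mu$ containing $u$. By Lemma 2.3(b), $Y$ is a fragment of $G'$ whose value is unchanged. Hence $v\in Y^*$ in $G$.

Lemma 2.3(a), applied to $G'$ and $\mu'$, shows that $X\cap Y$ also has value $h$. By minimality, $X\subseteq Y$. But then $v\in X^*$ in $G$, so the split has not lowered $n(X)+\nu(X)$. This is a contradiction. □

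### 2.3 Shredders

Let $\mu$ be an $h$-extension and let $|K|=h-1$. A *leaf* of $K$ is a component $D$ of $G-K$ with $\mu(D)=1$. If $G-K$ is disconnected, then every leaf satisfies $N(D)=K$.

**Lemma 2.5.** [8, Lemma 4.2] *Let $G$ be $j$-connected, let $j<h\le k$, let $\mu$ be a critical $h$-extension, and let $\mu(u)>0$. Let $Q$ be the set of vertices $v\ne u$ of the support for which $u,v$ is not admissible. If $\mu(Q)\ge(h-j+1)(h-1)+4$, then there is a set $K$ of size $h-1$ such that the vertices of $Q\cup\{u\}$ lie in distinct leaves of $K$. The leaf containing $u$ is the maximal tight set containing $u$.*

The conclusion in [8] is that $K$ has $\mu(Q)+1$ leaves, one of them being this tight set. The form above follows, because two vertices of the support in different leaves are not an admissible pair.

**Lemma 2.6.** *Let $G$ be $j$-connected, let $j+2\le h\le k$, and let $\mu$ be a critical $h$-extension. Let $U$ be a $j$-fragment with $\mu(U^*)\ge2k(h-j)$. Then each $u\in U$ with $\mu(u)>0$ forms an admissible pair with some vertex of $U^*$.*

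*Proof.* Suppose not. Since $2k(h-j)\ge(h-j+1)(h-1)+4$, Lemma 2.5 gives a set $K$ such that $u$ lies in a leaf $D$ and more than $j$ leaves meet $U^*$. One of these leaves avoids $N(U)$, and so is contained in $U^*$. It is adjacent to every vertex of $K$, so $K\cap U=\emptyset$.

It follows that $N(U\cap D)\subseteq N(U)$. Hence $\bar d(U\cap D)\le j+1<h$, a contradiction. □

The following is a special case of [8, Theorem 4.9 and Lemma 5.2].

**Theorem 2.7.** [8] *Let $G$ be $j$-connected, with $j\le k-2$ and $t(G)\ge8k(k-j)$. We can decide in polynomial time whether $b^*(G)-1\ge\lceil t(G)/2\rceil$. If this inequality holds, then $G$ is exact and an optimal augmenting set can be found in polynomial time.*

As in [8, Lemma 4.10], this allows exactness to be carried backwards along a sequence of splits.

**Lemma 2.8.** *Let $G$ be $j$-connected, with $j\le k-2$ and $t(G)\ge8k(k-j)$. If $t(G+uv)=t(G)-2$ and $G+uv$ is exact, then $G$ is exact.*

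*Proof.* By Theorem 2.7 we may assume that $b^*(G)-1\le\lceil t(G)/2\rceil-1$. Adding an edge does not increase $b^*$, so $\Phi(G+uv)=\Phi(G)-1$. Thus $a_k(G)\le1+a_k(G+uv)=\Phi(G)$. □

## 3 Augmenting Connectivity by One

In this section $G$ is $(k-1)$-connected and $\rho=|V|-k+1$.

A *clump* is a family of at least two disjoint non-empty subsets of $V$, its *pieces*, which have total size $\rho$ and no edges between them. A pair of vertices *connects* the clump if the two vertices lie in different pieces. Two clumps are *independent* if no pair of vertices connects both. A *bush* is a set of two-piece clumps such that no pair of vertices connects more than two of them.

The *deficiency* of a clump with $q$ pieces is $q-1$, and that of a bush $\mathcal B$ is $\lceil|\mathcal B|/2\rceil$.

**Theorem 3.1.** (Végh [15]) *The number $a_k(G)$ is the maximum total deficiency of a collection $\mathcal B_1,\dots,\mathcal B_r$, in which each $\mathcal B_i$ is a bush or a single clump, and clumps belonging to different $\mathcal B_i$ are independent. An optimal augmenting set can be found in polynomial time.*

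We show that a collection of large deficiency has just one member. A *separation* is an ordered two-piece clump $(X,Y)$. Thus $Y=X^*$ and $|X|+|Y|=\rho$.

**Lemma 3.2.** *Let $(X,Y)$ and $(X',Y')$ be separations with $X\cap X'\ne\emptyset$.*

*(a) If $Y\cap Y'\ne\emptyset$, then $(X\cap X',Y\cup Y')$ and $(X\cup X',Y\cap Y')$ are separations.*

*(b) If $Y\cap Y'=\emptyset$, then $|Y|\le|X'-X|$.*

*Proof.* Two disjoint non-empty sets with no edges between them have total size at most $\rho$. In (a) the sizes of the four sets add up to $2\rho$, so this bound is attained twice. In (b) it gives $|X\cap X'|+|Y|+|Y'|\le|X'|+|Y'|$. □

The second half of the next proof follows the argument for Mader's theorem on cycles of critical edges [14].

**Lemma 3.3.** *Let $\mathcal K$ be a clump, and let $\mathcal I$ be the set of separations independent of $\mathcal K$. There is a set $F$ of at most $k-2$ pairs of vertices such that each member of $\mathcal I$ is connected by some pair in $F$.*

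*Proof.* Group the pieces of $\mathcal K$ into a separation $(A,B)$, and let $Z=V-A-B$. We claim that $X$ meets $Z$ for every $(X,Y)\in\mathcal I$.

Suppose not, and assume without loss of generality that $X\cap A\ne\emptyset$. Then $Y\cap B=\emptyset$ by independence, so $|B|\le|X-A|$ by Lemma 3.2(b). As $X-A\subseteq B$, we obtain $B\subseteq X$. The same argument now gives $A\subseteq X$. Hence $|X|\ge\rho$, which is impossible.

By symmetry $Y$ also meets $Z$. We may therefore choose a minimal set $F$ of pairs from $Z$ which connects all members of $\mathcal I$. Since $|Z|=k-1$, it suffices to show that $F$ is a forest.

Suppose that $z_1,\dots,z_m$ is a cycle in $F$, with indices taken modulo $m$. By minimality there is $(X_i,Y_i)\in\mathcal I$, with $z_i\in X_i$ and $z_{i+1}\in Y_i$, which is connected by no other pair in $F$. The first sets of the separations $(X_i,Y_i)$ and $(Y_{i-1},X_{i-1})$ both contain $z_i$.

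Suppose that $Y_i\cap X_{i-1}\ne\emptyset$. Then $(X_i\cup Y_{i-1},Y_i\cap X_{i-1})$ is a separation. It belongs to $\mathcal I$, because each pair connecting it connects one of the two original separations. A pair in $F$ connecting it must be $z_iz_{i+1}$ with $z_{i+1}\in X_{i-1}$, or $z_iz_{i-1}$ with $z_{i-1}\in Y_i$. In either case one of the original separations is connected by two pairs in $F$, a contradiction.

Hence $Y_i\cap X_{i-1}=\emptyset$, and Lemma 3.2(b) gives $|X_{i-1}|\le|X_i-Y_{i-1}|<|X_i|$. This cannot hold for all $i$. □

The next proof uses the uncrossing of set pairs due to Frank and Jordán [5]. Their work on digraphs also contains results in the spirit of its last step.

**Lemma 3.4.** *If $\mathcal B$ is a bush and $|\mathcal B|\ge2k+1$, then $|\mathcal B|\le t(G)$.*

*Proof.* Take each clump of $\mathcal B$ in both orders. This gives a multiset of $2|\mathcal B|$ separations in which each ordered pair of vertices lies in $X\times Y$ for at most two members $(X,Y)$.

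Suppose that two members satisfy $X\cap X'\ne\emptyset\ne Y\cap Y'$, and that $X,X'$ are not nested. Replace them by the two separations of Lemma 3.2(a). This preserves the above property and increases $\sum|X|^2$, so the process terminates.

Order the final multiset by inclusion of first sets, putting equal members in an arbitrary order. Since $X\subseteq X'$ implies $Y\supseteq Y'$, there is no chain of three members. So the multiset is the union of two antichains. The larger one, $\mathcal J$, has at least $|\mathcal B|$ members, and any two of them have disjoint first sets or disjoint second sets.

If two members of $\mathcal J$ satisfy $X\cap X'\ne\emptyset$, then Lemma 3.2(b) gives $|X\cup X'|\ge\rho$. Thus
$$|X|+|X'|>\rho\quad\text{and}\quad|V-(X\cup X')|\le k-1. \tag{4}$$
Reversing all members if necessary, we may assume that at least $k+1$ of the first sets have size at most $\rho/2$. Call these sets *short*. By (4) they are pairwise disjoint.

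Suppose that a short set $X'$ meets another first set $X$. No first set contains another, so each of the other short sets meets $V-(X\cup X')$. There are at least $k$ of them, contrary to (4). Hence the short sets are disjoint from all other first sets.

Now if any two first sets $X,X'$ met, then all the short sets would lie in $V-(X\cup X')$, again contrary to (4). So the first sets are pairwise disjoint $(k-1)$-fragments, and $|\mathcal J|\le t(G)$. □

**Theorem 3.5.** *Let $k\ge4$ and let $G$ be a $(k-1)$-connected graph with $a_k(G)\ge2k-3$. Then*
$$a_k(G)=\max\{\lceil t(G)/2\rceil,\ b(G)-1\}.$$
*In particular, $G$ is exact.*

*Proof.* Take an optimal collection $\mathcal B_1,\dots,\mathcal B_r$ in Theorem 3.1, with no empty member. Apply Lemma 3.3 to a clump of $\mathcal B_1$ to obtain $F$.

For $i\ne1$, every separation obtained by grouping the pieces of a clump of $\mathcal B_i$ is connected by $F$. So the number of pairs in $F$ which connect clumps of $\mathcal B_i$ is at least the deficiency of $\mathcal B_i$. No pair is counted for two values of $i$. Hence $\mathcal B_2,\dots,\mathcal B_r$ have total deficiency at most $k-2$.

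If $r\ge2$, then by symmetry $\mathcal B_1$ also has deficiency at most $k-2$, and $a_k(G)\le2k-4$. Thus $r=1$. If $\mathcal B_1$ is a single clump, then $a_k(G)\le b(G)-1$. If it is a bush, then $|\mathcal B_1|\ge4k-7\ge2k+1$, and Lemma 3.4 gives $a_k(G)\le\lceil t(G)/2\rceil$. The theorem follows from (1). □

The bound $2k-3$ cannot be lowered. The graph $G=K_{k-1,k-1}$ has $t(G)=2k-2$ and $b^*(G)=k$, so $\Phi(G)=k-1$. The new edges must make each side of the bipartition connected, so $a_k(G)\ge2k-4>k-1$. Theorem 3.5 then shows that $a_k(G)=2k-4$.

## 4 Augmenting Connectivity by at least Two

### 4.1 Gaining One Unit of Connectivity

The following lemma is the main tool. The idea of destroying a core by an edge which leaves all the fragments surrounding it goes back to Jordán [9]. Restricting attention to small cores is familiar from approximation algorithms [12]. Here we measure smallness by the extension, which lets us keep every split admissible.

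**Lemma 4.1.** *Let $G$ be $j$-connected and let $j+2\le h\le k$. Put $c=t_{j+1}(G)$ and $B=k(h-j)$. Let $\mu$ be a critical $h$-extension with $\mu(V)\ge2c+14B$. Then $G$ can be made $(j+1)$-connected by at most $c+2$ admissible splits.*

*Proof.* The total $\mu(V)$ will never fall below $14B-4$, so $\mu$ remains critical by Lemma 2.3(b). By (3), any $j$ vertices have $\mu$-value at most $B$.

**Case 1.** $c>k$.

Choose a critical $(j+1)$-extension $\lambda\le\mu$. By Lemma 2.3(a), its maximal tight sets are $c$ disjoint $j$-fragments, each of $\lambda$-value one. One of them, $S$, has $\mu(S)\le\mu(V)/2$. Hence $\mu(S^*)\ge\mu(V)/2-B\ge2B$.

Let $u\in S$ satisfy $\lambda(u)=1$. By Lemma 2.6 we can split $u$ with some $v\in S^*$, admissibly for $\mu$. Every tight set for $\lambda$ which contains $u$ lies in $S$, and so gains the neighbour $v$. Thus setting $\lambda(u)=0$ gives a $(j+1)$-extension of $G+uv$.

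It follows that $t_{j+1}(G+uv)\le c-1$. The hypothesis of the lemma is preserved, and we are done by induction on $c$.

**Case 2.** $c\le k$.

Let $w$ be a copy of $\mu$ which is not altered by the subsequent splits, and let $M=w(V)\ge14B$. We shall perform at most $k+2$ splits. Before each of them the current extension therefore satisfies
$$\mu(X)\ge w(X)-(2k+2)\ge w(X)-3B/2\quad\text{for all }X\subseteq V. \tag{5}$$
Fragments and cores refer to the current graph. Lemma 2.1(b) and the bound on the weight of $j$ vertices give the following fact.

> (∗) If $X,Y$ are intersecting $j$-fragments and $w(X\cup Y)<M-B$, then $X\cap Y$ and $X\cup Y$ are $j$-fragments.

Call a $j$-fragment $X$ *small* if $w(X)\le M/4$. By (∗) the small cores are pairwise disjoint, so there are at most $c$ of them. We first show that, if there is a small core, then one split reduces their number.

Let $C$ be a small core. Let $\mathcal F$ be the family of small $j$-fragments which contain no core other than $C$, and let $U$ be the union of its members. Every member contains $C$. We claim that
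$$w(U)\le M/2+2B. \tag{6}$$

We may assume that $w(U)>M/4+B$. Adding members of $\mathcal F$ one at a time, we find a union $W$ with $M/4+B<w(W)\le M/2+B$. It is a $j$-fragment by (∗).

Let $X\in\mathcal F$. Since $w(X\cup N(X))<w(W)$, we have $W\cap X^*\ne\emptyset$. If $X\cap W^*$ were non-empty, it would be a $j$-fragment by Lemma 2.1(c). It is disjoint from $C$, so $X$ would contain a second core. Hence $X\subseteq W\cup N(W)$ for all $X\in\mathcal F$, and (6) follows.

By (6) and (∗), $U$ is a $j$-fragment. Moreover $w(U^*)\ge M/2-3B\ge4B$, so $\mu(U^*)\ge2B$ by (5). Since $n(C)<h$, there is $u\in C$ with $\mu(u)>0$. Using Lemma 2.6, split $u$ admissibly with some $v\in U^*$.

No member of $\mathcal F$ is a $j$-fragment of the new graph. So every small core of the new graph contains a small core of the old graph other than $C$. The new small cores are disjoint, and therefore their number has decreased.

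After at most $c$ splits there are no small $j$-fragments. We claim that now every core $C$ and every $j$-fragment $X$ satisfy
$$C\subseteq X\quad\text{or}\quad C\subseteq X^*. \tag{7}$$

Every $j$-fragment has weight greater than $B$, and so is not contained in the neighbourhood of another. In particular $C$ meets $X$ or $X^*$, and we may assume that it meets $X$. If $C^*\cap X^*\ne\emptyset$, then $C\cap X$ is a $j$-fragment and $C\subseteq X$. Otherwise $C^*$ meets $X$ and $X^*$ meets $C$. Then Lemma 2.1(c) gives the $j$-fragment $C\cap X^*$, which is a proper subset of $C$. This is impossible, and (7) is proved.

By (7) the cores are disjoint, so there are at most three. If the graph is not yet $(j+1)$-connected, there are at least two, say $C$ and $C'$. We have $C\subseteq C'^*$, and $\mu(C')\ge M/4-3B/2\ge2B$ by (5). Lemma 2.6, applied with $U=C'^*$, gives an admissible split between $C$ and $C'$.

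By (7), each $j$-fragment of the new graph contains both of $C,C'$ or neither. The new cores are again disjoint, so their number has decreased. Hence at most two such splits complete the proof. □

### 4.2 Graphs of Connectivity $k-2$

When $h=k=j+2$, Lemma 4.1 requires $t(G)$ to be noticeably larger than $2t_{k-1}(G)$. The obstacle to achieving this is a cut of size $k-2$ with many components. In [8] such cuts are handled by detachments. We reduce instead to the theorem of Eswaran and Tarjan [3], which gives, for a graph $A$ on at least three vertices,
$$a_2(A)=\max\{\lceil t_2(A)/2\rceil,\ b_2(A)-1\}. \tag{8}$$
Here $b_2(A)$ is the largest number of components of $A-z$ over all vertices $z$.

**Lemma 4.2.** *Let $G$ be $(k-2)$-connected, let $\mu$ be a critical $k$-extension, and let $K\subset V$ satisfy $|K|=k-2$ and $\mu(K)=0$. Call a component $D$ of $G-K$ plain if $\mu(D)=2$, and let $W$ be the union of the other components. If there are at least $86k$ plain components and $\mu(W)\le84k$, then $G$ is exact.*

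*Proof.* Every component of $G-K$ has neighbourhood $K$. We think of $\mu(v)$ as a number of *units* at $v$.

We first split each unit in $W$ with a unit in a plain component, using a different plain component each time. To see that this can be done admissibly, note that more than $2k$ plain components are unused at every stage. Apply Lemma 2.6 with $h=k$, taking $U^*$ to be the union of the unused plain components and $U=V-K-U^*$.

Let $G'$ and $\mu'$ be the resulting graph and extension, and put $t'=t(G')=\mu'(V)$. We have $t'\ge172k-84k\ge16k$. By Lemmas 2.3(b) and 2.8, it suffices to show that $G'$ is exact.

Form $A$ from $G'-K$ by contracting each plain component $D$ to a vertex $[D]$, which has degree at most one. Give $[D]$ the value $\mu'(D)$, and give the vertices of $W$ the value zero. At most one edge of $G'-K$ leaves each plain component. So a fragment $X$ of $A$ corresponds to a fragment of $G'$ with at most $n_A(X)+k-2$ neighbours. The values just defined therefore form a $2$-extension of $A$.

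It follows that $t_2(A)\le t'$, and that $A$ has at most $t'/2$ components. Deleting a vertex $[D]$ does not increase the number of components. Deleting $z\in W$ leaves as many components as there are in $G'-K-z$. Hence (8) gives $a_2(A)\le\Phi(G')$.

By Lemma 2.2 there is a set $F$ of at most $\Phi(G')$ edges, joining vertices of the form $[D]$, for which $A+F$ is $2$-connected. Each vertex of $A+F$ has at least two neighbours. We can thus realise $F$ by edges between the plain components, so that the resulting supergraph $G''$ of $G'$ has the following property.

> The two units of $\mu$ in a plain component $D$ are the ends of two edges of $G''-K$ which leave $D$ and lead to different vertices of $A$.

It remains to show that $G''$ is $k$-connected. Suppose that $|L|\le k-1$ and $G''-L$ is disconnected.

**Case 1.** $K\subseteq L$.

Since $A+F$ is $2$-connected, we must have $L=K\cup\{z\}$ with $z$ in a plain component $D$. The graph $G''-K-D$ is connected. Each component of $G[D]-z$ has at most $k-1$ neighbours in $G$, so it contains a unit of $\mu$. It is therefore joined to $G''-K-D$. Thus $G''-L$ is connected, a contradiction.

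**Case 2.** $K\not\subseteq L$.

Some plain component avoids $L$. All such components, together with $K-L$, lie in one component of $G''-L$. Let $X$ be another component. Then $X\cap K=\emptyset$, and every plain component which meets $X\cup L$ must meet $L$.

Suppose that $X_0=X\cap W$ is non-empty. Then $N_G(X_0)\subseteq L\cap(W\cup K)$. The units of $\mu$ in $X_0$ are joined to $\mu(X_0)$ different plain components. Each of these meets $X\cup L$, and hence meets $L$. So $|L|\ge n_G(X_0)+\mu(X_0)\ge k$, a contradiction.

Otherwise let $X_0=X\cap D$ for a plain component $D$ which meets $X$. Then $N_G(X_0)\subseteq L\cap(D\cup K)$. The edge at each unit in $X_0$ leads either to a vertex of $W$, which must be in $L$, or to another plain component, which must meet $L$. These edges lead to different vertices of $A$. So again $|L|\ge n_G(X_0)+\mu(X_0)\ge k$, a contradiction. □

**Theorem 4.3.** *If $G$ is $(k-2)$-connected and $t(G)\ge284k$, then $G$ is exact.*

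*Proof.* Choose a critical $k$-extension $\mu$ and a critical $(k-1)$-extension $\lambda\le\mu$. For the current graph write $t=t_k$, $c=t_{k-1}$ and $\sigma=t-2c$. Note that $\sigma\ge0$.

As long as $\sigma<28k$ and $\lambda$ has an admissible pair, split this pair in both extensions. While $t\ge256k$ and $\sigma<28k$ we have $c>114k$, so Lemmas 2.3 and 2.4 apply. They show that the split is admissible for $\mu$, that both extensions remain critical, and that $t$ and $c$ each decrease by two. Thus $\sigma$ increases by two.

The process therefore stops after at most $14k$ splits, with $t\ge256k$. By Lemma 2.8 it suffices to prove that the resulting graph, which we again call $G$, is exact.

**Case 1.** $\sigma\ge28k$.

By Lemma 4.1, with $j=k-2$ and $h=k$, further admissible splits give a $(k-1)$-connected graph with $t\ge28k-4$. Its augmentation number is at least $14k-2$, so it is exact by Theorem 3.5. Hence $G$ is exact by Lemma 2.8.

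**Case 2.** $\sigma<28k$ and $\lambda$ has no admissible pair.

The support of $\lambda$ consists of $c>114k$ vertices of value one. By Lemma 2.5 they lie in distinct leaves of a set $K$ of size $k-2$. Every component of $G-K$ meets the support, so $G-K$ has exactly $c$ components. Each of them has neighbourhood $K$ and $\mu$-value at least two.

Suppose that a tight set $X$ for $\mu$ meets $K$. Then each component of $G-K$ either lies in $X$ or meets $N(X)$. This gives $\bar d(X)\ge c>k$, which is impossible. Hence $\mu(K)=0$.

It follows that $\sigma=\sum_D(\mu(D)-2)$, where the sum is over the components of $G-K$. The components with $\mu(D)\ge3$ have total value at most $3\sigma<84k$. So there are at least $(256k-84k)/2=86k$ plain components, and Lemma 4.2 applies. □

### 4.3 Graphs of Arbitrary Connectivity

We can now prove the main theorem.

**Theorem 4.4.** *Let $k\ge4$ and $0\le l\le k-2$, and let $G$ be an $l$-connected graph on at least $k+1$ vertices. If $a_k(G)\ge600k(k-l)$ or $t(G)\ge600k(k-l)$, then*
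$$a_k(G)=\max\{\lceil t(G)/2\rceil,\ b^*(G)-1\}.$$

*Proof.* By Lemmas 2.2 and 2.3(a), the first hypothesis implies the second. We assume the second and use induction on $k-l$. The case $k-l=2$ follows from Theorem 4.3. Suppose that $k-l\ge3$, and put $c=t_{l+1}(G)$.

**Case 1.** $c<285k$.

A critical $k$-extension has total value $t(G)\ge2c+14k(k-l)$. By Lemma 4.1, at most $c+2$ admissible splits give an $(l+1)$-connected graph $G'$ with
$$t(G')\ge600k(k-l)-570k-4\ge600k(k-l-1).$$
By induction $G'$ is exact. Throughout the sequence we have $t\ge14k(k-l)-4\ge8k(k-l)$, so $G$ is exact by Lemma 2.8.

**Case 2.** $c\ge285k$.

Every $(h+1)$-extension is an $h$-extension. We may therefore choose
$$\mu_k\ge\mu_{k-1}\ge\dots\ge\mu_{l+2},$$
where $\mu_h$ is a critical $h$-extension. Since $t_h(G)\ge c(h-l)$, Lemma 2.3(a) gives $\mu_h(V)=t_h(G)$.

Each fragment contributes at most $h-l$ to $t_h(G)$, so a family attaining $t_h(G)$ has at least $c$ members. The same family shows that $t_{h+1}(G)\ge t_h(G)+c$. Thus
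$$\mu_{h+1}(V)-\mu_h(V)\ge285k \tag{9}$$
for $l+2\le h<k$.

We perform one round of splits for each $j=l,\dots,k-3$. At the start of round $j$ the following will hold: the current graph is $j$-connected, $\mu_{j+2}\le\dots\le\mu_k$ are critical extensions of it, and (9) holds for $j+2\le h<k$.

Let $c_j$ be the value of $t_{j+1}$ at the start of the round. Each $j$-fragment has $\mu_{j+2}$-value at least two, so $2c_j\le\mu_{j+2}(V)$. By (9),
$$\mu_{j+3}(V)\ge2c_j+285k.$$
Apply Lemma 4.1 with $h=j+3$, so that $B=3k$. It makes the graph $(j+1)$-connected by at most $c_j+2$ splits which are admissible for $\mu_{j+3}$. Discard $\mu_{j+2}$, and perform each of these splits in all of $\mu_{j+3},\dots,\mu_k$.

This preserves the differences in (9) for $h\ge j+3$, and $\mu_{j+3}(V)$ remains at least $285k-4\ge284k$. Hence, throughout the round,
$$\mu_h(V)\ge284k(h-j-2)\ge8k(h-j)\qquad\text{for } j+3\le h\le k. \tag{10}$$
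By (10) and repeated use of Lemma 2.4, each split is admissible for every one of these extensions. By Lemma 2.3(b) they all remain critical, and each split reduces $t$ by two. So the conditions required for the next round are satisfied.

After the last round the graph is $(k-2)$-connected, and $t\ge284k$ by (10). It is exact by Theorem 4.3. Lemma 2.8, which applies to every split by (10), now shows that $G$ is exact. □

We close this section by showing that the threshold has the correct order for every $k$ and $l$.

**Proposition 4.5.** *For all $k\ge4$ and $0\le l\le k-2$ there is a graph $G$ of connectivity $l$ with $a_k(G)\ge k(k-l)/4$ and $a_k(G)>\Phi(G)$.*

*Proof.* Let $m=\max\{l,\lceil k/2\rceil\}$, so that $2\le m\le k-2$. Let $G$ consist of two disjoint cliques $A$ and $R$, of sizes $m$ and $2k$, together with a matching of size $l$ between them. Its connectivity is $l$.

A new edge has at most one end in $A$. Hence
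$$a_k(G)\ge\alpha:=\sum_{v\in A}(k-d(v))=m(k-m+1)-l.$$
If $m=l$, then $\alpha=l(k-l)\ge k(k-l)/2$. Otherwise $\alpha\ge\lfloor k^2/4\rfloor+1>k^2/4$. In both cases
$$\alpha-(k-l)=(m-1)(k-m)\ge2. \tag{11}$$

Put $\mu(v)=k-d(v)$ on $A$, put $\mu(v)=1$ on $k-l$ unmatched vertices of $R$, and put $\mu(v)=0$ elsewhere. Every fragment $X$ lies inside $A$ or inside $R$.

- If $v\in X\subseteq A$, then each neighbour of $v$ contributes at least one to $\bar d(X)$, and $v$ contributes $k-d(v)$.
- If $X\subseteq R$, then each matching edge and each of the $k-l$ chosen vertices contributes one.

So $\mu$ is a $k$-extension, and $t(G)\le\alpha+k-l\le2\alpha-2$ by (11). Finally, $b(G)\le2$ and the minimum degree is at least $l$, so $b^*(G)-1\le k-l+1\le\alpha-1$. Thus $\Phi(G)<\alpha$. □

## 5 Algorithmic Aspects and Corollaries

The proof of Theorem 4.4 gives an algorithm. Its input is an $l$-connected graph $G$ with $l<k$. If $l=k-1$ we use Theorem 3.1, so assume that $l\le k-2$.

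**Step 1.** (Extension) Find a critical $k$-extension $\mu$. If $\mu(V)\ge600k(k-l)$, go to Step 3.

**Step 2.** (Exhaustive search) Examine all sets of at most $\mu(V)$ new edges with ends in the support of $\mu$. Output a smallest one which makes $G$ $k$-connected, and stop.

**Step 3.** (Splitting) Perform the splits in the proofs of Theorems 4.4 and 4.3 and Lemma 4.2. Before each split, test whether the current graph satisfies $b^*-1\ge\lceil t/2\rceil$. If it does, complete the augmentation using Theorem 2.7, and stop.

**Step 4.** (Completion) If Step 3 ends with a $(k-1)$-connected graph, complete the augmentation using Theorem 3.1. Otherwise add the set $F$ constructed in Lemma 4.2.

**Theorem 5.1.** *Let $k\ge4$ and $0\le l<k$. For an $l$-connected graph on at least $k+1$ vertices, the algorithm finds an optimal augmenting set in time $2^{O(k(k-l)\log k)}|V|^{O(1)}$. If $a_k(G)\ge600k(k-l)$, the running time is $|V|^{O(1)}$, with $k$ part of the input.*

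*Proof.* By Lemma 2.2, Step 2 gives an optimal solution and is reached only if $a_k(G)<600k(k-l)$. The support then has $O(k(k-l))$ vertices, so $2^{O(k(k-l)\log k)}$ sets are examined.

In Step 3 each split reduces $\Phi$ by one, as in the proof of Lemma 2.8. The graph finally reached is exact. So the output has $\Phi(G)$ edges and is optimal.

It remains to check that Steps 1, 3 and 4 are polynomial. For non-adjacent vertices $x,y$, one minimum cut computation minimises $n(X)+\mu(X)$ over the sets with $x\in X$ and $y\in X^*$. It also gives the smallest and the largest minimiser. We can thus find critical extensions, admissible pairs, maximal tight sets and all cores in polynomial time.

By Lemma 2.3(a), a critical $(j+1)$-extension either determines $t_{j+1}$ or shows that it is at most $k$. Each split in Lemma 4.1 lowers $t_{j+1}$, the number of small cores, or the number of cores, according to the stage of the proof. A suitable split can therefore be found by trying all pairs.

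The set $K$ in Theorem 4.3 is the neighbourhood of a maximal tight set, by Lemma 2.5. The set $F$ in Lemma 4.2 is obtained from the algorithm of [3]. Its ends are moved into the support one edge at a time, as in the proof of [8, Lemma 5.1]. □

We have not tried to optimise the degree of the polynomial or the constant $600$.

### 5.1 Corollaries

Győri and Jordán [6] conjectured that a $(k-1)$-regular $(k-1)$-connected graph of sufficiently large even order can be made $k$-connected by adding a perfect matching. This was proved in [8], for graphs whose order is at least a constant times $k^3$. Our results show that order linear in $k$ is enough, for any increase in connectivity.

**Corollary 5.2.** *Let $k\ge4$ and let $G$ be $l$-regular and $l$-connected. Suppose that $l=k-1$ and $|V|\ge4k-7$, or that $l\le k-2$ and $|V|\ge600k$. Then $a_k(G)=\lceil(k-l)|V|/2\rceil$.*

*Proof.* The singletons show that $t(G)=(k-l)|V|$.

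Suppose that $l=k-1$. Then $a_k(G)\ge\lceil|V|/2\rceil\ge2k-3$. Each vertex of a minimum cut has a neighbour in every component, so $b(G)\le k-1$. The result follows from Theorem 3.5.

If $l\le k-2$, then $b^*(G)-1\le|V|-l\le\lceil t(G)/2\rceil$, and the result follows from Theorem 4.4. □
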